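\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Unc}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bdt}{\boldsymbol{\cdot}}

\begin{document}

\title[AAR LCPs and MILPs Without Convexity]{On Mixed-Integer Linear
  Formulations of Affinely Adjustable Robust Linear Complementarity
  Problems with Nonconvex Uncertainty Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

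\begin{abstract}
  Biefel and Schmidt showed that an affinely adjustable robust linear
  complementarity problem over a polytope can be written as a
  mixed-integer linear problem. We remove convexity and compactness
  from this theorem. An uncertainty set admits such a formulation for
  all problem data if and only if its closed convex hull is a
  polyhedron, although the set cannot be replaced by that hull. The
  formulation is built in polynomial time from the hull and a test set
  of at most quadratically many scenarios. It needs at most one binary
  variable per degree of freedom of the decision rule, and this bound
  is attained. The result covers integer points of totally unimodular
  systems, unions of polyhedra, and separable piecewise affine decision
  rules.
\end{abstract}

\keywords{Linear complementarity problems, adjustable robustness,
  discrete uncertainty, mixed-integer linear optimization}
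\subjclass[2020]{90C33, 90C17, 90C11}

\maketitle

\section{Introduction}
\label{sec:intro}

This note is about affinely adjustable robust (AAR) solutions of linear
complementarity problems (LCPs). For $M\in\R^{n\times n}$ and
$q\in\R^n$, the deterministic LCP asks for a vector $z$ with
\[
  0\le z\perp Mz+q\ge 0,
\]
which means that $z$ and $Mz+q$ are nonnegative and orthogonal. Market
equilibria, bimatrix games, and optimality conditions of quadratic
problems all take this form; see~\cite{CPS}.

Several ways of treating uncertain LCP data have been proposed. Chen and
Fukushima~\cite{CF} minimize an expected residual, Xie and
Shanbhag~\cite{XS} study strictly robust solutions, and $\Gamma$-robust
solutions are the subject of~\cite{KMS,KS}. Biefel, Liers, Rolfes, and
Schmidt~\cite{BLRS} brought the affine decision rules of~\cite{BGGN} to
LCPs. They require an affine function of the uncertain parameter to
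solve the LCP in every scenario. If $q$ varies in a box, they find such
a function by solving a mixed-integer linear problem (MILP).

The most general result of this type that we know is due to Biefel and
Schmidt~\cite{BS}. They characterize AAR solutions for convex and
compact uncertainty sets~$\Unc$. For polytopes, they derive a MILP with
$n$ binary variables and an unspecified large constant
\cite[Theorem~2]{BS}. Convexity is essential to their argument, because
it forces each complementarity condition to be satisfied on the same
side in all scenarios. They also observe that a discrete set cannot be
replaced by its convex hull \cite[Section~4.2]{BS}. For such sets, the
obvious model has $n|\Unc|$ binary variables, which is exponential
already for $\Unc=\{0,1\}^k$.

We extend the theorem of~\cite{BS} to the largest possible class of
uncertainty sets. Let $\ell$ be the dimension of $\Unc$ and let $h$ be
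the number of non-adjustable variables. Our contribution has three
parts.
\begin{enumerate}
\item For an arbitrary set $\Unc$, complementarity needs to be imposed
  only on a \emph{test set} of at most $\binom{\ell+2}{2}$ scenarios,
  which does not depend on the LCP (Theorem~\ref{thm:test}).
\item If the closed convex hull of $\Unc$ is a polyhedron, a test set of
  size $N$ yields a MILP of polynomial size with
  $\min\{nN,\,n+(n-h)\ell\}$ binary variables and no unspecified
  constant (Theorem~\ref{thm:main}). The theorem of~\cite{BS} is
  contained in the case $N=1$. For a broad class of nonconvex sets, the
  hull and a test set can be computed in polynomial time
  (Proposition~\ref{prop:compute}).
\item The assumption on the hull is necessary, the bound $n+(n-h)\ell$
  is attained for all $n$, $h$, and $\ell$, and the test set cannot be
  omitted from the input unless $\mathrm{NP}=\mathrm{coNP}$
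  (Theorem~\ref{thm:sharp}).
\end{enumerate}

Some of our tools come from elsewhere. Robust inequalities are dualized
as in~\cite{BGGN,BS}, and the scaling variable that replaces the large
constant is that of Pardalos and Rosen~\cite{PR}. Simulating Boolean
circuits by linear inequalities goes back to~\cite{Val,Yan}. The
unconditional lower bounds on the number of integer variables use the
midpoint lemma of Lubin, Vielma, and Zadik~\cite{LVZ}. Finally, test
sets are related to the biclique covers by which Huchette and
Vielma~\cite{HV} model disjunctive constraints.

Section~\ref{sec:problem} fixes the setting and Section~\ref{sec:main}
contains the three theorems. Special cases and further consequences
follow in Section~\ref{sec:remarks}.

\section{Problem Statement}
\label{sec:problem}

Let $\Unc\subseteq\R^k$ be any nonempty set. The \emph{data} of the
problem are $M\in\R^{n\times n}$, $q\in\R^n$, $T\in\R^{n\times k}$, and
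the number $h\in\{0,\dots,n\}$ of here-and-now variables. No assumption
is made on the rank of $T$. A \emph{rule} is a pair
$(D,r)\in\R^{n\times k}\times\R^n$ in which the first $h$ rows of $D$
vanish. We identify it with the first of the two functions
\[
  z(u)=Du+r,\qquad w(u)=Mz(u)+q+Tu .
\]
A rule is \emph{feasible} if $z$ and $w$ are nonnegative on $\Unc$, and
it is an \emph{AAR solution} if
\[
  0\le z(u)\perp w(u)\ge 0\quad\text{for all }u\in\Unc .
\]
The set of all AAR solutions is closed and is denoted by $\Sol$.

\begin{example}
  Let $n=k$, $h=0$, and $w_i(u)=z_i(u)+1-2u_i$ for all $i$. For
  $\Unc=\{0,1\}^k$, the rule $z(u)=u$ is an AAR solution, and its
  support is different in each of the $2^k$ scenarios. For
  $\Unc=[0,1]^k$ there is no AAR solution, since the only pointwise
  solution $z_i(u)=\max\{0,2u_i-1\}$ is not affine.
\end{example}

Let $P$ be the closed convex hull of $\Unc$ and let $\K$ be the cone of
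affine functions on $\R^k$ that are nonnegative on $\Unc$. These
functions are also nonnegative on $P$, and
$P=\{u: f(u)\ge0\text{ for all }f\in\K\}$.

\begin{definition}
  A finite set $\V\subseteq\Unc$ is a \emph{test set} for $\Unc$ if,
  for all $f_1,f_2\in\K$, the product $f_1f_2$ vanishes on $\Unc$
  whenever it vanishes on $\V$.
\end{definition}

\begin{definition}
  A \emph{convex formulation} of $\Sol$ with $m$ integer variables is a
  convex set $Q$ of tuples $(\tilde D,\tilde r,\tau,a,y)$, where $a$ is
  a vector of auxiliary variables, such that
  \[
    \Sol=\bigl\{(\tilde D,\tilde r)/\tau:
    (\tilde D,\tilde r,\tau,a,y)\in Q,\ \tau>0,\ y\in\Z^m\bigr\}.
  \]
  It is a \emph{MILP formulation} with $m$ binary variables if $Q$ is a
  polyhedron on which $y\in[0,1]^m$.
\end{definition}

Formulations in the usual sense are those with $\tau=1$. The scaling
allows us to describe all of $\Sol$ even if this set is unbounded.
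Maximizing $\tau$ decides whether an AAR solution exists.

As for notation, we write $[m]=\{1,\dots,m\}$, and $A_{I,J}$ is the
submatrix of $A$ with rows $I$ and columns $J$, where a dot stands for
all indices. The unit vectors are $e_j$ and the vector of ones
is~$\one$. Throughout, $\ell$ is the dimension of the affine hull of
$\Unc$ and
\[
  p=n+(n-h)\ell
\]
is the number of degrees of freedom of a rule on $\Unc$. Statements on
running times refer to rational input in binary encoding.

\section{Main Results}
\label{sec:main}

We begin with a characterization of AAR solutions that holds for every
uncertainty set. One small family of instances will be used several
times. For $f_1,f_2\in\K$, let
\begin{equation}
  \label{eq:gadget}
  M=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad
  q+Tu=\begin{pmatrix}f_2(u)\\-f_1(u)\end{pmatrix},\qquad h=0;
\end{equation}
the matrix is that of \cite[Example~2]{BS}. The rule $z=(f_1,0)$ is
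feasible, with $w=(f_2,0)$ and $z^\top w=f_1f_2$. If $f_1(u)f_2(u)>0$,
then the LCP of scenario $u$ has no solution, because $w_2\ge0$ forces
$z_1\ge f_1(u)>0$ while $w_1=f_2(u)>0$. Hence \eqref{eq:gadget} has an
AAR solution if and only if $f_1f_2$ vanishes on $\Unc$.

\begin{theorem}
  \label{thm:test}
  Let $\Unc\subseteq\R^k$ be nonempty and let $\V\subseteq\Unc$ be
  finite.
  \begin{enumerate}
  \item[(a)] $\V$ is a test set if and only if, for all data, the AAR
    solutions are exactly the feasible rules with $z(u)^\top w(u)=0$
    for all $u\in\V$.
  \item[(b)] There is a test set with at most $\binom{\ell+2}{2}$
    points. Any given rational test set can be reduced to at most this
    size in polynomial time.
  \item[(c)] If $\bar u\in\Unc$ lies in the relative interior of $P$,
    then $\{\bar u\}$ is a test set.
  \item[(d)] Let $P=\{u: s_j(u)\ge0,\ j\in[g]\}$ with affine functions
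    $s_j$ and let $s_0=1$. Then $\V$ is a test set if and only if each
    product $s_js_{j'}$, $0\le j,j'\le g$, that vanishes on $\V$ also
    vanishes on $\Unc$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  (a) For a feasible rule, all $z_i$ and $w_i$ belong to $\K$. If
  $z^\top w$ vanishes on a test set, then so does each product $z_iw_i$,
  which therefore vanishes on $\Unc$. For the converse, apply the
  stated property to the rule $(f_1,0)$ of~\eqref{eq:gadget}.

  (b) Let $\mathcal W$ be $\Unc$ or a test set, and write
  $\hat u=(1,u)$. The vectors $\hat u$, $u\in\mathcal W$, lie in a space
  of dimension $\ell+1$. Thus the symmetric matrices $\hat u\hat u^\top$
  span a space of dimension at most $\binom{\ell+2}{2}$. Choose points
  of $\mathcal W$ whose matrices form a basis; for finite rational
  $\mathcal W$, Gaussian elimination does this. A product
  $f_1(u)f_2(u)$ of affine functions is a linear function of
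  $\hat u\hat u^\top$. If it vanishes at the chosen points, it vanishes
  on $\mathcal W$, and for $f_1,f_2\in\K$ it then vanishes on $\Unc$.

  (c) An affine function that is nonnegative on $P$ and zero at a
  relative interior point is zero on $P$.

  (d) Necessity holds because $s_j\in\K$. For sufficiency, let
  $f_1,f_2\in\K$. By the affine Farkas lemma, $f_1=\sum_j a_js_j$ and
  $f_2=\sum_j c_js_j$ with $a,c\ge0$. Then
  \begin{equation}
    \label{eq:expand}
    f_1f_2=\sum_{j,j'=0}^g a_jc_{j'}\,s_js_{j'},
  \end{equation}
  and all terms are nonnegative on $\Unc$. If the sum vanishes on $\V$,
  then every term vanishes on $\V$ and hence on $\Unc$.
\end{proof}

Feasibility of a rule depends only on $P$, and complementarity of a
feasible rule depends only on $\V$. This separation leads to a MILP with
one binary variable per row and test scenario. These binary choices are
not independent, and the second part of the next theorem uses this to
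reduce their number to $p$.

\begin{theorem}
  \label{thm:main}
  Let $\Unc\subseteq\R^k$ be a nonempty set with closed convex hull
  \begin{equation}
    \label{eq:hull}
    P=\{u\in\R^k:\ \Theta u+\Psi v\ge\zeta\text{ for some }v\},
    \qquad \zeta\in\R^g,
  \end{equation}
  and let $\V=\{u^1,\dots,u^N\}$ be a test set. Consider the system
  \begin{subequations}
    \label{eq:milp}
    \begin{align}
      & x\in\{0,1\}^{n\times N},\quad \tau\in[0,1],\quad
        \tilde D\in\R^{n\times k},\quad \tilde r\in\R^n,\quad
        A,C\in\R^{g\times n}_{\ge0},\\
      & \tilde Du^t+\tilde r\le x_{\bdt,t},\qquad t\in[N],
        \label{eq:milp-z}\\
      & M(\tilde Du^t+\tilde r)+\tau(q+Tu^t)\le\one-x_{\bdt,t},
        \qquad t\in[N],\label{eq:milp-w}\\
      & A^\top\Theta=\tilde D,\qquad A^\top\Psi=0,\qquad
        A^\top\zeta+\tilde r\ge0,\label{eq:milp-A}\\
      & C^\top\Theta=M\tilde D+\tau T,\qquad C^\top\Psi=0,\qquad
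        C^\top\zeta+M\tilde r+\tau q\ge0,\label{eq:milp-C}\\
      & \tilde D_{[h],\bdt}=0.\label{eq:milp-h}
    \end{align}
  \end{subequations}
  \begin{enumerate}
  \item[(a)] System \eqref{eq:milp} is a MILP formulation of $\Sol$.
  \item[(b)] There is a MILP formulation of $\Sol$ with $\min\{nN,p\}$
    binary variables. It can be computed in polynomial time from
    rational $M,q,T,\Theta,\Psi,\zeta,\V$ and $h$.
  \item[(c)] From the same input, one can compute in polynomial time a
    number $\tau_0>0$ such that either formulation, with $\tau$ fixed
    to $\tau_0$, is feasible if and only if an AAR solution exists.
  \end{enumerate}
\end{theorem}

\begin{proof}
  We say that $x\in\{0,1\}^{n\times N}$ \emph{fits} a rule if
  $z_i(u^t)=0$ whenever $x_{i,t}=0$, and $w_i(u^t)=0$ whenever
  $x_{i,t}=1$. By Theorem~\ref{thm:test}(a), a feasible rule is an AAR
  solution if and only if some $x$ fits it.

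  (a) Let $\tau>0$ and $(\tilde D,\tilde r)=\tau(D,r)$. Constraint
  \eqref{eq:milp-h} says that $(D,r)$ is a rule. Since $P\ne\emptyset$,
  linear programming duality shows that $d^\top u+\rho\ge0$ holds on
  $P$ if and only if some $a\ge0$ satisfies $a^\top\Theta=d^\top$,
  $a^\top\Psi=0$, and $a^\top\zeta+\rho\ge0$. We apply this to the
  components of $\tau z$ and $\tau w$. It follows that $A,C\ge0$ with
  \eqref{eq:milp-A} and \eqref{eq:milp-C} exist if and only if the rule
  is feasible. The remaining constraints read
  \[
    \tau z_i(u^t)\le x_{i,t},\qquad \tau w_i(u^t)\le 1-x_{i,t}.
  \]
  For a feasible rule, they hold if and only if $x$ fits the rule and
  \begin{equation}
    \label{eq:tau}
    \tau z_i(u^t)\le1\quad\text{and}\quad\tau w_i(u^t)\le1
    \qquad\text{for all }i,t.
  \end{equation}
  Every sufficiently small $\tau>0$ satisfies \eqref{eq:tau}, which
  proves (a).

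  (b) It suffices to give a formulation with $p$ binary variables. We
  first construct a map $\varphi\colon\{0,1\}^p\to\{0,1\}^{n\times N}$
  such that every AAR solution is fitted by $\varphi(y)$ for some $y$.

  Let $\mathcal R$ be the vector space of all rules. We regard
  $Z_{i,t}=z_i(u^t)$ and $W_{i,t}=w_i(u^t)$ as affine functions on
  $\mathcal R$. Let $\bar u^0,\dots,\bar u^\ell$ be an affine basis of
  the affine hull of $\Unc$. The linear parts of all $Z_{i,t}$ and
  $W_{i,t}$ lie in the span of the functionals
  \[
    r_i\quad(i\le h),\qquad
    D_{i,\bdt}\bar u^j+r_i\quad(i>h,\ 0\le j\le\ell).
  \]
  The number of these functionals is $h+(n-h)(\ell+1)=p$.

  Given $y$, the following procedure computes $x=\varphi(y)$. It keeps
  a list of affine functions, which is initially empty, and
  $H\subseteq\mathcal R$ denotes their common zero set. The pairs
  $(i,t)$ are processed in a fixed order.
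  \begin{enumerate}
  \item[1.] If $Z_{i,t}$ is constant on $H$, set $x_{i,t}=0$ if the
    constant is zero and $x_{i,t}=1$ if it is not.
  \item[2.] Otherwise, if $W_{i,t}$ is constant on $H$, set $x_{i,t}=1$
    if the constant is zero and $x_{i,t}=0$ if it is not.
  \item[3.] Otherwise, let $x_{i,t}$ be the first unread bit of $y$.
    Append $Z_{i,t}$ to the list if this bit is $0$, and append
    $W_{i,t}$ if it is $1$.
  \end{enumerate}
  A function appended in Case~3 is not constant on $H$, so its linear
  part is independent of the linear parts already in the list.
  Therefore $H$ stays nonempty and Case~3 occurs at most $p$ times.
  Thus $\varphi$ is well defined.

  Now let $(D,r)\in\Sol$. Whenever Case~3 occurs, at least one of
  $Z_{i,t}$ and $W_{i,t}$ vanishes at $(D,r)$, and we choose the next
  bit of $y$ so that such a function is appended. Then $(D,r)\in H$
  throughout. In Cases~1 and~2, the constant is therefore the value of
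  the function at $(D,r)$. If it is nonzero, the other function of the
  pair vanishes at $(D,r)$ by complementarity. Hence $\varphi(y)$ fits
  $(D,r)$, whatever the unread bits are.

  Next, we express $x=\varphi(y)$ by linear constraints. Take a Boolean
  circuit of NAND gates that computes $\varphi$. For a gate with inputs
  $\gamma_1,\gamma_2$, introduce a continuous variable $\gamma$ with
  \[
    \gamma\ge1-\gamma_1,\qquad \gamma\ge1-\gamma_2,\qquad
    \gamma\le2-\gamma_1-\gamma_2,\qquad \gamma\le1 .
  \]
  For binary inputs, the only solution is $\gamma=1-\gamma_1\gamma_2$.
  Add these constraints to \eqref{eq:milp}, equate $x$ with the outputs
  of the circuit, and require integrality only of $y\in[0,1]^p$. By
  induction over the gates, $x=\varphi(y)$ is binary in every solution.
  So every solution with $\tau>0$ gives an AAR solution by (a).
  Conversely, every AAR solution is obtained, since the proof of (a)
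  allows any $x$ that fits it.

  For rational input, each test in the procedure is a Gaussian
  elimination on at most $p+1$ of the functions $Z_{i,t},W_{i,t}$. The
  procedure thus runs in polynomial time. A circuit for $\varphi$ can
  then be written down in polynomial time by the standard simulation of
  Turing machines, with the instance hard-wired
  \cite[Section~6.1]{AB}.

  (c) Feasibility with $\tau=\tau_0>0$ implies $\Sol\ne\emptyset$.
  Conversely, let $x$ fit an AAR solution. Consider the linear equations
  that say that $x$ fits $(D,r)$, together with $A,C\ge0$ and
  \eqref{eq:milp-A}--\eqref{eq:milp-h} for $\tau=1$. This rational
  linear system is feasible, all its solutions give AAR solutions, and
  its size is polynomial in the input length $L$, uniformly in $x$. A
  feasible rational system has a solution whose size is polynomial in
  that of the system \cite[Chapter~10]{Sch}. Hence there is a fixed
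  polynomial $\pi$ such that some AAR solution satisfies
  $z_i(u^t),w_i(u^t)\le2^{\pi(L)}$ for all $i,t$. For this solution,
  $\tau_0=2^{-\pi(L)}$ satisfies \eqref{eq:tau}.
\end{proof}

\begin{remark}
  If $\Unc$ is a polytope with $0$ in its relative interior, we may take
  $\V=\{0\}$. After division by $\tau$, system \eqref{eq:milp} is then
  the MILP of \cite[Theorem~2]{BS} with large constant $1/\tau$, except
  that the constraints involving a basis of the linear hull of $\Unc$
  are not needed.

  In general, test sets of quadratic size cannot be avoided. Let $\Unc$
  consist of the unit vectors of $\R^{2m}$ and the points $(e_i+e_j)/2$
  with $i\le m<j$. Each of the latter is the only point of $\Unc$ with
  $u_iu_j>0$, so $N\ge m^2=(\ell+1)^2/4$. Here, part (b) of the theorem
  saves a factor of order $\ell$ over part (a).
\end{remark}

The hull and the test set do not depend on the LCP and have to be
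computed only once. For many sets, including sets of exponentially many
isolated scenarios, this can be done efficiently.

\begin{proposition}
  \label{prop:compute}
  Let $\Unc$ be given by an expression that applies unions, Cartesian
  products, and rational affine maps to nonempty sets of two types:
  rational polyhedra $\{u:\Theta u\ge\zeta\}$, and sets
  $\{u\text{ integral}:\Theta u\ge\zeta\}$ with totally unimodular
  $\Theta$ and integral $\zeta$. Then a description \eqref{eq:hull} and
  a test set can be computed in polynomial time, and hence so can the
  formulations of Theorem~\ref{thm:main}.
\end{proposition}

\begin{proof}
  For a polyhedron, linear programming gives a relative interior point,
  and Theorem~\ref{thm:test}(c) applies.

  For the second type, we use that a totally unimodular system with
  integral right-hand side describes the convex hull of its integer
  solutions, and that an integer solution can be found or excluded in
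  polynomial time \cite[Chapters~16 and~19]{Sch}. The slacks
  $s_j(u)=\Theta_{j,\bdt}u-\zeta_j$ are integral on $\Unc$. Thus a point
  of $\Unc$ satisfies $s_js_{j'}>0$ if and only if it satisfies
  $s_j\ge1$ and $s_{j'}\ge1$. These conditions change only the
  right-hand side of the system. For every pair $j,j'$, we compute such
  a point if one exists. By Theorem~\ref{thm:test}(d), this gives a
  test set.

  Now let $\V_1,\V_2$ be test sets for $\Unc_1,\Unc_2$. By definition,
  $\V_1\cup\V_2$ is a test set for $\Unc_1\cup\Unc_2$, and an affine
  image of $\V_1$ is a test set for the same image of $\Unc_1$.
  Moreover, $\V_1\times\V_2$ is a test set for $\Unc_1\times\Unc_2$:
  fixing one argument at a time, we see that a product of two
  nonnegative affine functions that vanishes on $\V_1\times\V_2$
  vanishes on $\Unc_1\times\V_2$ and then on $\Unc_1\times\Unc_2$.
  After each operation, we reduce the test set by
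  Theorem~\ref{thm:test}(b). Every point that occurs is obtained by
  evaluating a subexpression on at most one computed point per leaf, so
  its encoding length is polynomial.

  Descriptions \eqref{eq:hull} for products and affine images are
  immediate. For a union, the closed convex hull is
  \[
    \{u_1+u_2:\ \Theta_ju_j+\Psi_jv_j\ge\lambda_j\zeta_j,\
    \lambda_j\ge0\ (j=1,2),\ \lambda_1+\lambda_2=1\}
  \]
  by the theorem of Balas~\cite{Bal}. Each operation uses the
  descriptions of its arguments once and adds linearly many variables
  and constraints. The total size is therefore polynomial.
\end{proof}

It remains to show that Theorem~\ref{thm:main} cannot be improved. We
use the midpoint lemma of~\cite{LVZ} in the following form:
\begin{equation}
  \label{eq:midpoint}
  \parbox{0.86\textwidth}{\itshape If $\Sol$ contains $R$ rules such
    that the open segment between any two of them is disjoint from
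    $\Sol$, then every convex formulation has at least $\log_2R$ integer
    variables.}
\end{equation}
Indeed, choose a tuple in $Q$ for each of the rules. With fewer integer
variables, two of the tuples have integer parts that are congruent
modulo~$2$. Their midpoint lies in $Q$, has an integral $y$-part, and
represents a rule on the open segment between the two rules.

\begin{theorem}
  \label{thm:sharp}
  \leavevmode
  \begin{enumerate}
  \item[(a)] For a nonempty set $\Unc$, the set $\Sol$ has a MILP
    formulation for all data if and only if $P$ is a polyhedron.
  \item[(b)] For all $n$, $h$, and $\ell$, there is an instance with
    finite $\Unc$ for which every convex formulation of $\Sol$, of any
    size, has at least $p$ integer variables.
  \item[(c)] Assume the exponential time hypothesis. Then no
    polynomial-time algorithm turns each instance with explicitly listed
    $\Unc$ into a mixed-binary linear system that has $o(p)$ binary
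    variables and is feasible exactly if $\Sol\ne\emptyset$. This holds
    even for a family of instances with $p=\Theta(n^2)$.
  \item[(d)] Deciding whether $\Sol\ne\emptyset$ is coNP-hard for $n=2$
    and nonempty sets
    $\Unc=\{u\in\Z^{k_1}\times\R^{k_2}:\Theta u\ge\zeta\}$ with totally
    unimodular $\Theta$ and integral~$\zeta$.
  \end{enumerate}
\end{theorem}

In part (d), the hull $P=\{u:\Theta u\ge\zeta\}$ is known. Since MILP
feasibility is in NP, Theorem~\ref{thm:main}(c) becomes false without the
test set in the input, unless $\mathrm{NP}=\mathrm{coNP}$.

\begin{proof}
  (a) Sufficiency follows from Theorems~\ref{thm:test}(b)
  and~\ref{thm:main}(a). For necessity, we first show that a set $\Sol$
  with a MILP formulation is a finite union of polyhedra. Fix the binary
  variables and write the remaining constraints as
  $E\xi+\tau c+Fa\ge b$ with $\xi=(\tilde D,\tilde r)$. With
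  $\sigma=1/\tau$, the rules represented by this system form the set
  \[
    \{\eta:\ E\eta+c+Fa'\ge\sigma b\text{ for some }a'
    \text{ and some }\sigma>0\}.
  \]
  If this set is nonempty, its closure is the polyhedron obtained by
  allowing $\sigma\ge0$. As $\Sol$ is closed, it is the union of these
  finitely many polyhedra.

  For $n=1$, $h=0$, and $M,q,T$ all zero, we have $\Sol=\K$. A convex
  finite union of polyhedra is a polyhedron. So the cone $\K$ is
  finitely generated, and its generators describe $P$ by finitely many
  inequalities.

  (b) Let $\Unc=\{e_1,\dots,e_{\ell+1}\}$ and $w(u)=\one-z(u)$. A rule
  is an AAR solution if and only if it takes values in $\{0,1\}^n$ on
  $\Unc$. Every function on $\Unc$ is the restriction of an affine
  function, so there are $2^{h+(n-h)(\ell+1)}=2^p$ solutions that differ
  on $\Unc$. A proper convex combination of two of them takes a
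  fractional value, and \eqref{eq:midpoint} applies.

  (c) Under the hypothesis, 3-SAT with $\mu$ clauses cannot be solved
  in time $2^{o(\mu)}$~\cite{IPZ}. The textbook reduction to Subset Sum
  produces $O(\mu)$ numbers. After padding with zeros, Subset Sum with
  $m^2$ nonnegative integers $a_{i,t}$, $i,t\in[m]$, and target $B$
  cannot be solved in time $2^{o(m^2)}$ times a polynomial in the input
  length.

  Let $\Lambda=\sum_{i,t}a_{i,t}$ and $\Unc=\{e_1,\dots,e_m\}$. We use
  here-and-now variables $\theta_1,\dots,\theta_m$, whose components of
  $w$ are identically zero, and adjustable variables
  $\eta_1,\dots,\eta_m$ with
  \[
    0\le\eta_i(u)\perp\sum_{t=1}^m a_{i,t}u_t-\eta_i(u)\ge0 .
  \]
  We also impose the $2m+2$ inequalities
  \[
    \Lambda(1-u_t)\pm\Bigl(\theta_t-\sum_{i=1}^m\eta_i(u)\Bigr)\ge0
    \quad(t\in[m]),\qquad
    \pm\Bigl(\sum_{t=1}^m\theta_t-B\Bigr)\ge0 .
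  \]
  Each of them is the row of a further variable, which has a zero column
  in $M$ and can be set to zero. Thus $n=4m+2$, $h=m$, $\ell=m-1$, and
  $p=\Theta(m^2)$.

  Every AAR solution satisfies $\eta_i(e_t)\in\{0,a_{i,t}\}$,
  $\theta_t=\sum_i\eta_i(e_t)$, and $\sum_t\theta_t=B$, so it solves the
  Subset Sum instance. Conversely, a subset with sum $B$ defines values
  with these three properties. They form an AAR solution because
  $|\theta_t-\theta_{t'}|\le\Lambda$ for all $t,t'$. A system with
  $o(p)$ binary variables could be solved by $2^{o(m^2)}$ linear
  programs, which is a contradiction.

  (d) Given a formula in conjunctive normal form with $m$ variables and
  nonempty clauses, we build a network in which all arcs have
  capacity~$1$. It has nodes $o_0,\dots,o_m$ and an arc from $o_m$ to
  $o_0$, whose flow we call $\alpha$. For each of the two literals of
  variable $j$, there is a separate path from $o_{j-1}$ to $o_j$. If the
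  literal occurs $\nu$ times, its path has $2\nu+1$ arcs, and the
  even-numbered arcs are assigned to the occurrences. All arcs so far
  are continuous.

  Each clause has a source with supply $1$ and a sink with demand $1$.
  For every occurrence in the clause, an integer arc leads from the
  source to the tail of the assigned arc, and another leads from its
  head to the sink. Every inner node of a path thus meets exactly one
  integer arc. Let $\Unc$ be the set of feasible flows that are integral
  on the integer arcs. Its constraint matrix is totally unimodular. It
  is nonempty, since every clause can use one of its own occurrences.

  We claim that the formula is satisfiable if and only if $0<\alpha<1$
  for some flow in $\Unc$. Given a satisfying assignment, send $1/2$
  around the cycle that uses the paths of the false literals, and route
  each clause through an occurrence of a true literal.

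  Conversely, let $0<\alpha<1$. The flow values along one path are
  congruent modulo~$1$. By flow conservation at $o_0,\dots,o_{m-1}$, the
  residues of the two paths of each variable add up to $\alpha$
  modulo~$1$. So each variable has a path with nonzero residue. We
  choose one such path per variable and declare its literal false. All
  values on a chosen path lie in $(0,1)$ and are congruent, hence equal.
  Consequently, the integer arcs that meet it carry no flow. Every
  clause therefore sends its unit into the path of a true literal, which
  proves the claim.

  Instance \eqref{eq:gadget} with $f_1=\alpha$ and $f_2=1-\alpha$ now
  has an AAR solution if and only if the formula is unsatisfiable.
\end{proof}

\section{Remarks and Extensions}
\label{sec:remarks}

We now turn to cases in which fewer binary variables suffice and to some
variants of the model.

\subsection{Positive Semidefinite $M$}

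For positive semidefinite $M$, polynomial solvability was shown for
boxes in~\cite{BLRS} and for polytopes in~\cite{BS}. It does not depend
on the convexity of $\Unc$.

\begin{corollary}
  Let $M$ be positive semidefinite, not necessarily symmetric. Given the
  rational input of Theorem~\ref{thm:main}, one can find an AAR solution
  or show that none exists in polynomial time. In particular, this holds
  for all sets of Proposition~\ref{prop:compute}.
\end{corollary}

\begin{proof}
  The function $\sum_{t=1}^N z(u^t)^\top w(u^t)$ is a convex quadratic
  function of $(D,r)$. We minimize it over the feasible rules, which are
  described by $A,C\ge0$ and \eqref{eq:milp-A}--\eqref{eq:milp-h} with
  $\tau=1$. It is nonnegative there, and by Theorem~\ref{thm:test}(a)
  its zeros are the AAR solutions. Rational convex quadratic programs
  can be solved exactly in polynomial time~\cite{KTK}.
\end{proof}

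\subsection{Discrete Uncertainty Sets}

The example in \cite[Section~4.2]{BS} raises the question of when a set
may be replaced by its hull. The answer can be read off from
\[
  \mathcal Z=\{(f_1,f_2)\in\K\times\K:\ f_1f_2=0\text{ on }\Unc\}.
\]

\begin{corollary}
  The sets $\Unc$ and $P$ have the same AAR solutions for all data if
  and only if, for every $(f_1,f_2)\in\mathcal Z$, one of $f_1$ and
  $f_2$ vanishes on $\Unc$. Equivalently, $\Unc$ is not covered by two
  proper exposed faces of $P$.
\end{corollary}

\begin{proof}
  The feasible rules for $\Unc$ and $P$ are the same. If the condition
  holds, then for every AAR solution for $\Unc$ and every $i$, one of
  $z_i$ and $w_i$ vanishes on $\Unc$ and hence on $P$. If it fails,
  there are $(f_1,f_2)\in\mathcal Z$ and $u,u'\in\Unc$ with $f_1(u)>0$
  and $f_2(u')>0$. Then $f_1f_2>0$ at $(u+u')/2$. So \eqref{eq:gadget}
  has an AAR solution for $\Unc$ but none for $P$.
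\end{proof}

The set $\mathcal Z$ also determines, up to a constant factor, how many
binary variables a given uncertainty set requires. For a test set $\V$,
it is the union of the faces
\[
  F_X=\{(f_1,f_2)\in\K\times\K:\ f_1=0\text{ on }\V\setminus X,\
  f_2=0\text{ on }X\},\qquad X\subseteq\V,
\]
of $\K\times\K$. A convex subset of $\mathcal Z$ lies in any $F_X$ that
contains one of its relative interior points. Thus the inclusion-maximal
sets $F_X$ are the maximal convex subsets of $\mathcal Z$. Their number
$\beta$ depends only on $\Unc$.

\begin{proposition}
  \label{prop:beta}
  In the setting of Theorem~\ref{thm:main}, the set $\Sol$ has a MILP
  formulation with $n\lceil\log_2\beta\rceil$ binary variables, which
  adds $O(n(\beta+N))$ variables and constraints to \eqref{eq:milp}. For
  every $n$, there are data for which every convex formulation has at
  least $\lfloor n/2\rfloor\log_2\beta$ integer variables.
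\end{proposition}

\begin{proof}
  Let $F_{X_1},\dots,F_{X_\beta}$ be the maximal faces and let
  $\chi^j\in\{0,1\}^N$ be the incidence vector of $X_j$. Every AAR
  solution is fitted by a matrix $x$ whose rows are among the $\chi^j$.
  As in~\cite{VN}, choose distinct codes
  $c^j\in\{0,1\}^{\lceil\log_2\beta\rceil}$. For each $i$, require
  $(x_{i,\bdt},y^i)$ to be a convex combination of the points
  $(\chi^j,c^j)$, and require integrality only of $y^i$. This forces
  $x_{i,\bdt}\in\{\chi^1,\dots,\chi^\beta\}$ and proves the upper bound.

  For the lower bound, let $h=0$ and take $\lfloor n/2\rfloor$
  independent copies of the instance $w_1=z_2$, $w_2=0$, whose solution
  set is $\mathcal Z$. If $n$ is odd, add a zero row and column, and set
  the new variable to zero in what follows. Pick a relative interior
  point of each maximal face. If the open segment between two of these
  points met some $F_X$, then $F_X$ would contain both points and hence
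  both maximal faces, which is impossible. Choosing one of the points in
  each copy gives $\beta^{\lfloor n/2\rfloor}$ rules to which
  \eqref{eq:midpoint} applies.
\end{proof}

\begin{example}
  \label{ex:budget}
  Let $\Unc=\{u\in\{0,1\}^k:\one^\top u\le\Gamma\}$ with an integer
  $\Gamma\ge2$. The functions $s_j$ of Theorem~\ref{thm:test}(d) are
  $1$, $u_j$, $1-u_j$, and $\Gamma-\one^\top u$. The products
  $u_j(1-u_j)$ vanish on $\Unc$. Every other product is positive at a
  point with at most two nonzero entries, so these points form a test
  set. By \eqref{eq:expand}, a pair of nonzero functions in $\mathcal Z$
  consists of positive multiples of $u_j$ and $1-u_j$ for some $j$, in
  either order. Together with $\K\times\{0\}$ and $\{0\}\times\K$, this
  gives $\beta=2k+2$.

  Hence there is a MILP formulation of polynomial size with
  $n\lceil\log_2(2k+2)\rceil$ binary variables. This is optimal up to
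  the rounding. Indeed, for $w=\one-z$ and $h=0$, each $z_i$ may be any
  of the $2k+2$ functions $0$, $1$, $u_j$, $1-u_j$, and
  \eqref{eq:midpoint} gives the lower bound $n\log_2(2k+2)$.
\end{example}

\subsection{Piecewise Affine Decision Rules}

For a fixed map $\phi$, a rule $z(u)=Du+D'\phi(u)+r$ is an affine rule
on the graph $\{(u,\phi(u)):u\in\Unc\}$. Such liftings are well known in
robust and stochastic linear optimization~\cite{CZ,GWK}, where the graph
is replaced by its convex hull. For LCPs, that step would force each
complementarity condition to the same side in all scenarios.
Theorem~\ref{thm:main} applies to the graph itself.

Suppose that $\Unc$ is a box and that each component of $\phi$ is a
continuous piecewise affine function of one coordinate, all with
rational data. Then the graph is a product of finite unions of segments,
and Proposition~\ref{prop:compute} gives an exact MILP formulation in
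polynomial time.

For instance, let $\Unc=[-1,1]^k$ and $\phi_j(u)=|u_j|$. The hull of the
graph is described by the functions $\phi_j+u_j$, $\phi_j-u_j$, and
$1-\phi_j$. Among their products, only $(\phi_j+u_j)(\phi_j-u_j)$
vanishes on the graph, as the points $u\in\{\pm1/2\}^k$ show. As in
Example~\ref{ex:budget}, we get $\beta=2k+2$. So these rules, which have
up to $2^k$ affine pieces, require only $n\lceil\log_2(2k+2)\rceil$
binary variables.

\subsection{Ellipsoidal Uncertainty Sets}

The proof of Theorem~\ref{thm:sharp}(a) uses a singular matrix. For
ellipsoids, the obstruction disappears if $M$ is generic. Let $\Ball$ be
the Euclidean unit ball of $\R^k$.

\begin{proposition}
  Let $\Unc=\bigcup_{t=1}^N(u^t+L_t\Ball)$ with rational vectors $u^t$
  and matrices $L_t$. If the data are rational and all principal minors
  of $M$ are nonzero, then a MILP formulation of $\Sol$ with
  $\min\{nN,p\}$ binary variables can be computed in polynomial time.
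\end{proposition}

\begin{proof}
  For $t\in[N]$ and $I\subseteq[n]$, the equations $w_i=0$ for $i\in I$
  and $z_i=0$ for $i\notin I$ determine $z$ and $w$ at $u=u^t+L_tv$ as
  affine functions of $v$. By Cramer's rule, each component is a
  positive multiple of a function $a_0+a^\top v$ with integral $a_0,a$
  and $|a_0|\le R$. Hadamard's inequality provides such an integer
  $R\ge1$ in polynomial time, independently of $I$ and $t$.

  Let $\varepsilon=1/(4R^2)$. Kocuk \cite[Section~3]{Koc}, building
  on~\cite{BN}, gives an explicit rational linear system of size
  polynomial in $k$ and $\log(1/\varepsilon)$ whose projection lies
  between $\Ball$ and $(1+\varepsilon)\Ball$. He applies it to integer
  points in balls, and we use integrality in a similar way. Scaling
  gives a polytope $B'$ with
  $(1+\varepsilon)^{-1}\Ball\subseteq B'\subseteq\Ball$. Let
  $\Unc'=\bigcup_t(u^t+L_tB')\subseteq\Unc$. As in the proof of
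  Proposition~\ref{prop:compute}, the centers $u^t$ form a test set for
  $\Unc'$ and its hull can be described in polynomial time. By
  Theorem~\ref{thm:main}, it remains to show that every AAR solution for
  $\Unc'$ is one for $\Unc$.

  Fix such a solution and an index $t$. As affine functions of $v$,
  $z_i$ and $w_i$ have a product that vanishes near $v=0$, so one of
  them vanishes identically. Thus complementarity holds on
  $u^t+L_t\Ball$, and all components have the form described above.
  Nonnegativity on $B'$ gives $\|a\|_2\le(1+\varepsilon)a_0$ and hence
  \[
    \|a\|_2^2\le a_0^2+3\varepsilon R^2<a_0^2+1 .
  \]
  By integrality, $\|a\|_2\le a_0$, so $a_0+a^\top v\ge0$ on $\Ball$.
\end{proof}

\subsection{Uncertain Matrices}

Finally, suppose that each row of $M$ takes finitely many values
depending on $u$, as happens if components of a network can fail. Let
row $i$ be constant on each of the sets $\Unc_{i,1},\dots,\Unc_{i,m_i}$,
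whose union is $\Unc$, and let a description \eqref{eq:hull} and a test
set be given for each of them. On $\Unc_{i,j}$, both $z_i$ and $w_i$ are
affine. We therefore obtain a MILP formulation by writing row $i$ of
\eqref{eq:milp-z}--\eqref{eq:milp-C} once for each $j$, with its own
binary and dual variables. The linear part of $w_i(u)$, as a function of
the rule, is still a combination of $z_1(u),\dots,z_n(u)$. So the proof
of Theorem~\ref{thm:main}(b) applies unchanged, and $p$ binary variables
suffice.

This does not extend to entries that vary continuously. Let
$\Unc=[-1,1]$, $w_1=0$, and $w_2(u)=uz_1(u)+1$. For $0<d\le r\le2d$, the
rule $z(u)=(du+r,0)$ is an AAR solution if and only if $r^2\le4d$. Hence
$\Sol$ is not a finite union of polyhedra. By the proof of
Theorem~\ref{thm:sharp}(a), it has no MILP formulation.

\end{document}
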